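# Optimal sample error rates for learned sparsity-promoting regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the supervised learning of the synthesis operator of an $\ell^1$ regularizer for a linear inverse problem between Hilbert spaces. For a class of operators with metric entropy $O(r^{-1/s})$, Alberti, De Vito, Helin, Lassas, Ratti and Santacesaria proved that $m$ samples give an excess risk of order $m^{-s/(2s+1)}$. We show that the entropy can be removed from their theorem: the same estimator converges at the rate $m^{-1/2}$, with high probability, on every admissible class. A convex combination of two learned regularizers converges at the faster rate $m^{-2(a+s)/(2(a+s)+1)}$, where $a\ge 1/2$ describes the singular value decay of the whitened forward operator. We prove matching lower bounds: the first rate is optimal among rules that select one operator from the class, and the second among all learning rules.

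## 1. Problem formulation and main contributions

Let $X,Y$ be real separable Hilbert spaces and $A\in\mathcal L(X,Y)$. We want to recover $x$ from
$$y=Ax+\varepsilon, \tag{1.1}$$
where the noise $\varepsilon$ has a known covariance $\Sigma$. Set $K=\Sigma^{-1}A$ and $T=\Sigma^{-1/2}A$. Alberti et al. [1] attach to a synthesis operator $B\in\mathcal L(\ell^2,X)$ the reconstruction $R_B(y)=B\hat u_B(y)$, where $\hat u_B(y)$ minimizes
$$J_B(u)=\tfrac12\|TBu\|^2-\langle y,KBu\rangle+\|u\|_{\ell^1},\qquad u\in\ell^2. \tag{1.2}$$
The operator $B$ is learned within a class $\mathcal B$. We work under the hypotheses of their main statistical result, [1, Theorem 3.2].

**Assumption 1.1.**

- (i) $\Sigma$ is positive, injective and trace class, $\operatorname{Im}A\subset\operatorname{Im}\Sigma$, and $K$ is compact.
- (ii) $\mathcal B\subset\mathcal L(\ell^2,X)$ is compact in operator norm. For every $B\in\mathcal B$, the operator $AB$ is injective on finitely supported sequences.
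- (iii) $x$ and $\varepsilon$ are independent, $\varepsilon$ is centered with covariance $\Sigma$, and $\|x\|,\|\varepsilon\|\le Q_0$ almost surely.

Let $\mathcal P$ be the set of laws $\rho$ of $(x,y)$ allowed by (1.1) and (iii), and let $z_j=(x_j,y_j)$, $j=1,\dots,m$, be an i.i.d. sample from some $\rho\in\mathcal P$. For a measurable map $R\colon Y\to X$, define
$$L(R)=\mathbb E\|R(y)-x\|^2,\qquad \widehat L(R)=\frac1m\sum_{j=1}^m\|R(y_j)-x_j\|^2 .$$
We write $L(B)$ for $L(R_B)$, and similarly for other functionals. Let $B^\star$ and $\widehat B$ minimize $L$ and $\widehat L$ over $\mathcal B$. The *excess risk* of $R$ is $\mathcal E(R)=L(R)-L(B^\star)$.

In terms of the covering numbers $\mathcal N(\mathcal B,r)$ in operator norm, [1, Theorem 3.2] states that
$$\mathbb P[\mathcal E(\widehat B)>\eta]\le 2\,\mathcal N(\mathcal B,C\eta)\,e^{-C'm\eta^2}. \tag{1.3}$$
This gives the rate $m^{-s/(2s+1)}$ [1, Corollary 3.3] when
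$$\log\mathcal N(\mathcal B,r)\le Cr^{-1/s},\qquad r>0. \tag{1.4}$$

### Motivation

The bound (1.3) becomes arbitrarily slow on large classes. Covering $\mathcal B$ in operator norm, however, ignores two features of (1.2). Only finitely many columns of $B$ are ever used. Moreover, in mean square the coefficients $\hat u_B$ respond to a change of these columns only through its image under $T=\Sigma^{1/2}K$, which is always a Hilbert–Schmidt operator.

The authors of [1] also observe a decay faster than $m^{-1/2}$ in an experiment, and they suggest looking for fast rates in the spirit of [9, Theorem C\*]. To study this question we consider, besides $\widehat B$, the two-step estimator
$$\widehat R\in\operatorname*{arg\,min}\big\{\widehat L(R):\ R=tR_B+(1-t)R_{\widehat B},\ B\in\mathcal B,\ t\in[0,1]\big\}. \tag{1.5}$$
This is Audibert's star estimator [3] applied to the maps $R_B$. It has no tuning parameter, and evaluating it requires two solutions of (1.2).

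### Main contribution of this paper

Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $T$. Under Assumption 1.1 we prove the following.

1. The covering number can be removed from (1.3). With probability at least $1-e^{-\tau}$, one has $\mathcal E(\widehat B)\le C\sqrt{(1+\tau)/m}$ (Theorem 3.1).
2. Under (1.4), the estimator $\widehat R$ has rate $m^{-(2s+1)/(2s+2)}$, which is faster than $m^{-1/2}$ for every $s>0$. If in addition $\sigma_j\lesssim j^{-a}$ with $a>1/2$, the rate is $m^{-2(a+s)/(2(a+s)+1)}$. The estimator $\widehat B$ achieves these rates too when $R_{B^\star}$ is close enough to the conditional mean (Theorem 3.3).
3. Both rates are optimal. For every pair $(A,\Sigma)$ with $\sigma_j\asymp j^{-a}$, every $s>0$ and every large enough $Q_0$, we construct a class satisfying (1.4) on which no $\mathcal B$-valued rule beats $m^{-1/2}$, and no rule at all beats $m^{-2(a+s)/(2(a+s)+1)}$, uniformly over $\mathcal P$ (Theorem 4.2).
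4. The rates improve for both infinite-dimensional examples of [1] (Sections 4.1 and 4.2).

As in [1], the data are bounded, the estimators are global minimizers, and the constants involve quantities obtained by compactness.

### Comparison with existing literature

The covering argument of [1] goes back to Cucker and Smale [9] and was used for Tikhonov regularization in [2]. The best previous rate that we know for the present problem comes from Ratti's chaining estimates [18]. As noted in [1, Section 3], they give $m^{-1/2}$ in expectation when (1.4) holds with $s>1/2$. Theorem 3.1 needs no entropy condition, and Theorem 3.3 goes below $m^{-1/2}$.

Dimension-free bounds for a finite number of atoms are known for unsupervised coding [13]. For predictive sparse coding they are known under stability conditions on the learned encoder [14]. Our proof of Theorem 3.1 follows Maurer's treatment of $K$-means by vector contraction [12]. That inequality has also been applied to unrolled sparse recovery [19]. The recent pseudo-dimension bounds for bilevel problems in [15] concern finitely many real parameters.

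Liang, Rakhlin and Sridharan [11] analyzed the star estimator for general real-valued classes. For entropy $r^{-1/s}$ their rate is $m^{-2s/(2s+1)}$ if $s>1/2$, and $m^{-s}$ if $s<1/2$. We use a version of their geometric inequality, together with localization as in [4]. The new steps are the gain from $s$ to $a+s$ in Lemma 3.4 and the reduction of the $X$-valued problem to the scalar class of that lemma.

The $m^{-1/2}$ obstruction for nonconvex classes is classical [10], and our lower bounds use the methods of Le Cam and Assouad [20]. The work lies in realizing them within (1.1), where the noise must be independent of $x$ and have a prescribed covariance. Rates governed by spectral decay are also familiar in statistical inverse learning [5], including with $\ell^1$ penalties [17]. There the regularizer is fixed and a single unknown is estimated.

## 2. Theoretical results on the deterministic problem (1.2)

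Set $b=\sup_{B\in\mathcal B}\|B\|$ and $Q=(\|A\|+1)Q_0$, so that $\|y\|\le Q$ almost surely. Since $A=\Sigma K$,
$$\langle Aw,Kw'\rangle=\langle Tw,Tw'\rangle,\qquad w,w'\in X. \tag{2.1}$$
We identify $\mathbb R^N$ with $\operatorname{span}\{e_1,\dots,e_N\}\subset\ell^2$, and write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices. Given $N$, put
$$D_B=B|_{\mathbb R^N},\qquad G_B=(TD_B)^*TD_B,\qquad H_B=D_B^*D_B .$$
The letter $C$ denotes constants that may change from line to line. They never depend on $m$, $\tau$ or $\rho\in\mathcal P$.

The next result refines the stability estimate [1, Theorem 2.5]. It replaces $\|B-B'\|$ by finitely many scalar quantities.

**Theorem 2.1.** *Under Assumption 1.1(i)–(ii), there are $N$ and $C$ with the following property. For all $B,B'\in\mathcal B$ and $\|y\|\le Q$, the functional $J_B$ has a unique minimizer $\hat u_B(y)$. It lies in $\mathbb R^N$, satisfies $|\hat u_B(y)|\le C$, and*
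$$|\hat u_B(y)-\hat u_{B'}(y)|\le C\big(|(D_B-D_{B'})^*K^*y|+|G_B-G_{B'}|\big). \tag{2.2}$$

### 2.1. Uniformly finite support

The following lemma is contained in [1, Section 2], which builds on [7]. We give a short proof for completeness.

**Lemma 2.2.** *There are $N\in\mathbb N$ and $M,\mu>0$ such that, for all $B\in\mathcal B$ and $\|y\|\le Q$, we have $G_B\succeq\mu I$, and $J_B$ has a unique minimizer, which lies in $\mathbb R^N$ and has $\ell^1$ norm at most $M^2$.*

*Proof.* Let $\lambda_1\ge\lambda_2\ge\dots>0$ be the eigenvalues of $\Sigma$, and let $\Pi_n$ project onto the first $n$ eigenvectors. As $K$ is compact, we can fix $n$ with $\|(I-\Pi_n)K\|\le1/(2Qb)$. Also $\|\Pi_nKw\|\le\lambda_n^{-1/2}\|Tw\|$. With $M=Q\lambda_n^{-1/2}$ this gives
$$|\langle y,KBu\rangle|\le\tfrac12\|u\|_{\ell^1}+M\|TBu\|,\qquad\text{hence}\qquad J_B(u)\ge\tfrac12\|u\|_{\ell^1}-\tfrac12M^2 .$$
Thus $J_B(u)\le0$ implies $\|u\|_{\ell^1}\le M^2$.

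For each $B$ we have $\|KBe_k\|\to0$, and the convergence is uniform on the compact set $\mathcal B$. Choose $N$ so that
$$(Q+\|A\|bM^2)\,\|KBe_k\|\le\tfrac12\qquad\text{for all }k>N,\ B\in\mathcal B .$$
By (ii), the continuous function $\|TBu\|^2$ is positive on the compact set $\mathcal B\times\{u\in\mathbb R^N:|u|=1\}$. Let $\mu>0$ be its minimum.

The restriction of $J_B$ to $\mathbb R^N$ is then strongly convex. Its minimizer $\bar u$ satisfies $J_B(\bar u)\le0$, so $\|\bar u\|_{\ell^1}\le M^2$. Put $w_k=\langle y-AB\bar u,KBe_k\rangle$. For $k\le N$, optimality says that $w_k$ is a subgradient of the absolute value at $\bar u_k$. For $k>N$ we have $\bar u_k=0$ and $|w_k|\le1/2$. By (2.1), every $u\in\ell^1$ satisfies
$$J_B(u)-J_B(\bar u)=\tfrac12\|TB(u-\bar u)\|^2+\sum_k\big(|u_k|-|\bar u_k|-w_k(u_k-\bar u_k)\big).$$
All terms are nonnegative. If they all vanish, then $u_k=0$ for $k>N$, and $G_B\succeq\mu I$ gives $u=\bar u$. ∎

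### 2.2. Stability of the coefficients

*Proof of Theorem 2.1.* Only (2.2) remains. Write $u=\hat u_B(y)$ and $p=D_B^*K^*y$, and define $u',p'$ in the same way from $B'$. The vectors $p-G_Bu$ and $p'-G_{B'}u'$ are subgradients of the $\ell^1$ norm on $\mathbb R^N$ at $u$ and $u'$. By monotonicity of the subdifferential,
$$\mu|u-u'|^2\le\langle G_B(u-u'),u-u'\rangle\le\langle p-p'-(G_B-G_{B'})u',\,u-u'\rangle .$$
Therefore $|u-u'|\le\mu^{-1}\big(|p-p'|+M^2|G_B-G_{B'}|\big)$. ∎

The same computation with two different data shows that $(B,y)\mapsto R_B(y)$ is Lipschitz on $\mathcal B\times\{\|y\|\le Q\}$. Hence $B^\star$, $\widehat B$ and $\widehat R$ exist, and all suprema in the next section can be taken over countable sets.

## 3. Statistical learning estimates

We first state the two upper bounds, which hold for every choice of the minimizers. The published inequalities used in the proofs are collected in Appendix A. Throughout, $\xi_j$ and $\xi_{jk}$ are independent uniform signs.

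**Theorem 3.1.** *Let Assumption 1.1 hold. For all $m\ge1$ and $\tau>0$, with probability at least $1-e^{-\tau}$,*
$$L(\widehat B)-L(B^\star)\le C\sqrt{\frac{1+\tau}{m}} .$$
*The constant depends only on $A$, $\Sigma$, $Q_0$, $b$, and the numbers $N,\mu$ of Lemma 2.2.*

Faster rates depend on the spectrum of $T$ and on the sets of columns $\mathcal Be_i=\{Be_i:B\in\mathcal B\}\subset X$.

**Assumption 3.2.** The numbers $a\ge1/2$ and $s\ge0$ satisfy $\alpha:=a+s>1/2$, and:

- (i) $\sum_{j\ge n}\sigma_j^2\le Cn^{1-2a}$ for all $n\ge1$;
- (ii) if $s>0$, then for each $i$ there is $C_i$ such that $\log\mathcal N(\mathcal Be_i,r)\le C_ir^{-1/s}$ for all $r>0$.

Condition (i) always holds with $a=1/2$, because $T$ is Hilbert–Schmidt. For $a>1/2$ it follows from $\sigma_j\lesssim j^{-a}$. Condition (ii) follows from (1.4), and it is empty when $s=0$.

Let $R_\rho(y)=\mathbb E[x\mid y]$, and let $\mathcal A=L(B^\star)-L(R_\rho)\ge 0$ be the approximation error of the class. Define $\delta>0$ by
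$$\delta^2=m^{-\frac{2\alpha}{2\alpha+1}}+\frac\tau m .$$

**Theorem 3.3.** *Let Assumptions 1.1 and 3.2 hold. For all $m\ge1$ and $\tau>0$, each of the following bounds holds with probability at least $1-e^{-\tau}$:*
$$\text{(a)}\quad L(\widehat R)-L(B^\star)\le C\delta^2,\qquad\qquad\text{(b)}\quad L(\widehat B)-L(B^\star)\le C\big(\delta^2+\delta\sqrt{\mathcal A}\big).$$
*In particular, under Assumption 1.1 and (1.4) alone, (a) gives $\mathcal E(\widehat R)\le C\big(m^{-\frac{2s+1}{2s+2}}+\tau/m\big)$.*

Integrating the tails gives the corresponding bounds in expectation.

### 3.1. A bound without covering numbers

*Proof of Theorem 3.1.* With $u=\hat u_B(y_j)$, the loss at the $j$-th sample point is
$$\ell_j(B)=\langle H_Bu,u\rangle-2\langle D_B^*x_j,u\rangle+\|x_j\|^2 .$$
Define
$$\phi_j(B)=\big(D_B^*K^*y_j,\ D_B^*x_j,\ G_B,\ H_B\big)\in\mathbb R^{2N+2N^2}.$$
All these quantities and $u$ are uniformly bounded, so (2.2) yields
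$$|\ell_j(B)-\ell_j(B')|\le C|\phi_j(B)-\phi_j(B')| .$$

Each coordinate of $\phi_j(B)$ has the form $\langle w(B),v_j\rangle$, with the inner product taken in $X$ or in $\mathbb R$. Here $w(B)$ is bounded and independent of $j$, and $v_j$ is $K^*y_j$, $x_j$ or $1$. For such a coordinate,
$$\mathbb E_\xi\sup_{B}\sum_j\xi_j\langle w(B),v_j\rangle\le C\,\mathbb E_\xi\Big\|\sum_j\xi_jv_j\Big\|\le C\Big(\sum_j\|v_j\|^2\Big)^{1/2}\le C\sqrt m .$$
We apply the contraction inequality (A1) and sum over the $2N+2N^2$ coordinates. This gives $\mathbb E_\xi\sup_B\sum_j\xi_j\ell_j(B)\le C\sqrt m$.

By symmetrization, the variable
$$V=\sup_{B\in\mathcal B}(L-\widehat L)(B)+\sup_{B\in\mathcal B}(\widehat L-L)(B)$$
satisfies $\mathbb EV\le C/\sqrt m$. Replacing one sample point changes $V$ by at most $C/m$. McDiarmid's inequality therefore gives $V\le\mathbb EV+C\sqrt{\tau/m}$ with probability at least $1-e^{-\tau}$. Finally, $\widehat L(\widehat B)\le\widehat L(B^\star)$ implies $\mathcal E(\widehat B)\le V$. ∎

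### 3.2. The entropy of the coefficients

The maps $R_B=D_B\hat u_B$ contain the columns of $B$ without any smoothing, so their entropy need not benefit from the decay of $\sigma_j$. We cover instead the real-valued class
$$\mathcal G=\Big\{y\mapsto\sum_{l=1}^3\langle w_l,\hat u_{B_l}(y)\rangle:\ B_l\in\mathcal B,\ w_l\in\mathbb R^N,\ |w_l|\le b\Big\}.$$
It is uniformly bounded and closed under multiplication by numbers in $[0,1]$. For a scalar or vector-valued function $F$ of $y$, write
$$\|F\|_\rho^2=\mathbb E\|F(y)\|^2,\qquad \|F\|_m^2=\frac1m\sum_j\|F(y_j)\|^2 .$$

**Lemma 3.4.** *Under Assumptions 1.1 and 3.2, there are random variables $d_k>0$, $k\ge1$, with $d_k\to0$ and $\mathbb Ed_k\le Ck^{-\alpha}$, such that $\mathcal G$ is a union of at most $2^{Ck}$ sets of $\|\cdot\|_m$-diameter at most $d_k$.*

*Proof. Step 1: a random operator.* Define the compact operator $S\colon X\to\mathbb R^m\oplus Y$ by
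$$Sw=\big((m^{-1/2}\langle y_j,Kw\rangle)_{j\le m},\ Tw\big).$$
Since $|G_B-G_{B'}|\le C\max_{i\le N}\|T(B-B')e_i\|$, estimate (2.2) gives
$$\|\hat u_B-\hat u_{B'}\|_m\le C\max_{i\le N}\|S(B-B')e_i\|. \tag{3.1}$$
By (2.1) and Assumption 1.1(iii),
$$\mathbb E\langle y,Kw\rangle^2=\mathbb E\langle Tx,Tw\rangle^2+\|Tw\|^2 .$$
Hence $\mathbb E\|Sw\|^2\le C\|Tw\|^2$ for each $w\in X$.

*Step 2: its entropy numbers.* Let $\Pi$ project onto the first $n-1$ right singular vectors of $T$. Summing the last inequality over an orthonormal basis gives
$$\mathbb E\|S(I-\Pi)\|_{\rm HS}^2\le C\sum_{j\ge n}\sigma_j^2\le Cn^{1-2a}.$$
The operator $S\Pi$ has rank less than $n$, so the singular values of $S$ satisfy
$$\sigma_{2n-1}(S)\le\sigma_n(S(I-\Pi))\le n^{-1/2}\|S(I-\Pi)\|_{\rm HS}.$$
Thus $\mathbb E\sigma_l(S)\le Cl^{-a}$ for all $l$. Carl's inequality (A4) with exponent $a+1$ now bounds the entropy numbers $\operatorname{ent}_k(S)$:
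$$k^{a+1}\,\mathbb E\operatorname{ent}_k(S)\le C\sum_{i\ge0:\ 2^i\le k}2^{(i+1)(a+1)}\,\mathbb E\sigma_{2^i}(S)\le Ck .$$
That is, $\mathbb E\operatorname{ent}_k(S)\le Ck^{-a}$.

*Step 3: the covering.* Put $r_k=k^{-s}(\operatorname{ent}_k(S)+k^{-a})$. Then $r_k\to0$ and $\mathbb Er_k\le Ck^{-\alpha}$. For each $i\le N$, the set $\mathcal Be_i$ is covered by $2^k$ balls of radius $Ck^{-s}$; if $s=0$, one ball suffices. The image under $S$ of each of these balls is covered by $2^{k-1}$ balls of radius $Cr_k$.

By (3.1), the set $\{\hat u_B:B\in\mathcal B\}$ is therefore a union of at most $2^{2Nk}$ sets of diameter at most $Cr_k$. The ball $\{|w|\le b\}\subset\mathbb R^N$ is a union of $2^k$ sets of diameter at most $C2^{-k/N}\le Cr_k$. Taking products over $l=1,2,3$ proves the lemma with $d_k=Cr_k$. ∎

### 3.3. Fast rates

Let $P$ and $P_m$ denote integration with respect to $\rho$ and to the empirical measure. For $g\in\mathcal G$, set
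$$\Phi_g(x,y)=\big(g(y)^2,\ g(y)(R_{B^\star}(y)-x)\big)\in\mathbb R\oplus X .$$

**Lemma 3.5.** *Let Assumptions 1.1 and 3.2 hold, and fix $\kappa\in(0,1]$. With probability at least $1-e^{-\tau}$,*
$$\|(P-P_m)\Phi_g\|\le\kappa\|g\|_\rho^2+C\delta^2/\kappa\qquad\text{for all }g\in\mathcal G,$$
*where $C$ does not depend on $\kappa$.*

*Proof.* For $r>0$, let $\mathcal G_r=\{g\in\mathcal G:\|g\|_\rho\le r\}$ and $Z=\sup_{g\in\mathcal G_r}\|(P-P_m)\Phi_g\|$. By boundedness,
$$\Phi_0=0,\qquad\|\Phi_g(x,y)-\Phi_{g'}(x,y)\|\le C|g(y)-g'(y)|. \tag{3.2}$$

*Step 1: the expectation of $Z$.* Let $k=\lceil m^{1/(2\alpha+1)}\rceil$ and $k_i=2^ik$ for $i\ge0$. Fix the sample. By Lemma 3.4, there are maps $\pi_i\colon\mathcal G_r\to\mathcal G_r$ that take at most $2^{Ck_i}$ values and satisfy $\|g-\pi_ig\|_m\le d_{k_i}$.

The process $U(g)=m^{-1/2}\sum_j\xi_j\Phi_g(z_j)$ is continuous for $\|\cdot\|_m$, so
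$$U(g)=U(\pi_0g)+\sum_{i\ge0}\big(U(\pi_{i+1}g)-U(\pi_ig)\big).$$
Apply the maximal inequality (A2) to each term, using (3.2). This gives
$$\mathbb E_\xi\sup_{g\in\mathcal G_r}\|U(g)\|\le C\Big(\sqrt k\,\sup_{g\in\mathcal G_r}\|g\|_m+\sum_{i\ge0}\sqrt{k_i}\,d_{k_i}\Big).$$
The first component of $\Phi_g$ shows that $\|g\|_m^2\le r^2+Z$ on $\mathcal G_r$. Since $\alpha>1/2$, the series has expectation at most $Ck^{1/2-\alpha}$. Symmetrization and Jensen's inequality then yield
$$\mathbb EZ\le C\sqrt{k/m}\,\big(\sqrt{r^2+\mathbb EZ}+k^{-\alpha}\big)\le C\delta\big(r+\sqrt{\mathbb EZ}+\delta\big).$$
Solving for $\mathbb EZ$, which is finite, we get $\mathbb EZ\le C(r\delta+\delta^2)$.

*Step 2: concentration.* The variable $Z$ is the supremum of $(P-P_m)\langle q,\Phi_g\rangle$ over $g\in\mathcal G_r$ and $\|q\|\le1$. By (3.2), these functions are bounded by $C$ and have variance at most $Cr^2$. By (A3), with probability at least $1-e^{-\tau}$,
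$$Z\le C_0(r\delta+\delta^2),$$
where $C_0\ge1$ does not depend on $r$. Choose $r=2C_0\delta/\kappa$. Then $r\ge\delta$, and $Z\le\kappa r^2$ on this event.

*Step 3: rescaling.* For $g\in\mathcal G_r$ the claim follows, because $\kappa r^2=4C_0^2\delta^2/\kappa$. Otherwise let $t=\|g\|_\rho/r>1$. Then $g/t\in\mathcal G_r$, and the two components of $\Phi_g$ are those of $\Phi_{g/t}$ multiplied by $t^2$ and $t$. Hence $\|(P-P_m)\Phi_g\|\le t^2Z\le\kappa\|g\|_\rho^2$. ∎

*Proof of Theorem 3.3.* Let $R=tR_{B_1}+(1-t)R_{B_2}$ with $B_1,B_2\in\mathcal B$ and $t\in[0,1]$, and put $F=R-R_{B^\star}$. The map $F$ takes values in the sum of the ranges of $D_{B_1}$, $D_{B_2}$ and $D_{B^\star}$, which has dimension at most $3N$. Let $(q_i)$ be an orthonormal basis of this subspace.

The coordinate $g_i=\langle q_i,F\rangle$ belongs to $\mathcal G$, with weights $tD_{B_1}^*q_i$, $(1-t)D_{B_2}^*q_i$ and $-D_{B^\star}^*q_i$. Moreover,
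$$\|F(y)\|^2=\sum_ig_i(y)^2,\qquad \|R(y)-x\|^2-\|R_{B^\star}(y)-x\|^2=\sum_i\big\langle(1,2q_i),\Phi_{g_i}(x,y)\big\rangle .$$
Lemma 3.5 controls the norm of $(P-P_m)\Phi_{g_i}$, so it does not matter that the $q_i$ depend on $R$. Summing over $i$, we find that on the event of that lemma, for all such $R$ at once,
$$\mathcal E(R)\le\widehat L(R)-\widehat L(B^\star)+3\Delta,\qquad\|F\|_m^2\ge\|F\|_\rho^2-\Delta, \tag{3.3}$$
where $\Delta=\kappa\|F\|_\rho^2+C\delta^2/\kappa$.

(a) Take $R=\widehat R$ and put $\Gamma=\widehat L(B^\star)-\widehat L(\widehat R)$. We first prove a version of [11, Lemma 1]. The midpoint of $R_{\widehat B}$ and $R_{B^\star}$ competes in (1.5), and $\widehat L(\widehat B)\le\widehat L(B^\star)$. By the parallelogram identity,
$$\widehat L(\widehat R)\le\widehat L(B^\star)-\tfrac14\|R_{\widehat B}-R_{B^\star}\|_m^2 ,$$
so $\|R_{\widehat B}-R_{B^\star}\|_m^2\le4\Gamma$. Next, in the empirical norm $\widehat R$ is the metric projection of $(x_j)_j$ onto a segment that contains $R_{\widehat B}$. Hence
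$$\|\widehat R-R_{\widehat B}\|_m^2\le\widehat L(\widehat B)-\widehat L(\widehat R)\le\Gamma .$$
The triangle inequality gives $\|F\|_m^2\le9\Gamma$. By (3.3),
$$\mathcal E(\widehat R)\le-\tfrac19\|F\|_m^2+3\Delta\le-\tfrac19\|F\|_\rho^2+4\Delta .$$
The choice $\kappa=1/36$ proves (a).

(b) Take $R=R_{\widehat B}$. The identity $L(R')-L(R_\rho)=\|R'-R_\rho\|_\rho^2$, valid for every $R'$, gives $\|F\|_\rho^2\le2\mathcal E(\widehat B)+4\mathcal A$. By (3.3),
$$\mathcal E(\widehat B)\le6\kappa\,\mathcal E(\widehat B)+12\kappa\mathcal A+C\delta^2/\kappa .$$
Choose $\kappa=\min\{1/12,\ \delta/\sqrt{\mathcal A}\}$, with $\kappa=1/12$ if $\mathcal A=0$. This proves (b). ∎

## 4. On the role of the parameter class $\mathcal B$

### 4.1. Compact perturbations of a reference operator

The class in [1, Proposition 4.2] consists of operators $B_{\rm ref}(I+EVE)$ with $\|V\|\le1$, subject to a uniform injectivity constraint. Here $B_{\rm ref}$ is fixed, and $E$ is positive with eigenvalues $O(n^{-s})$. It is shown there that (1.4) holds with $s$ replaced by any number below $2s^2/(2s+1)$.

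**Corollary 4.1.** *Let Assumption 1.1 hold for such a class, and let $a\ge1/2$ satisfy Assumption 3.2(i). Then Theorem 3.1 applies, and Theorem 3.3 applies with $\alpha=a+s$.*

*Proof.* The set $\mathcal Be_i-B_{\rm ref}e_i$ lies in the image under $B_{\rm ref}E$ of a ball of radius $\|E\|$. This operator has singular values $O(n^{-s})$. By (A4) its entropy numbers are $O(k^{-s})$, which gives Assumption 3.2(ii). ∎

For example, when $s=1/2$ the results of [1] give every exponent below $1/6$. Corollary 4.1 gives the exponent $1/2$ for $\widehat B$, and at least $2/3$ for $\widehat R$.

### 4.2. Wavelet classes

In [1, Section 4.2], the columns of $B_\psi$ are the functions $2^{jd/2}\psi(2^j\cdot-k)$ in $L^2(\mathbb R^d)$, and the mother wavelet $\psi$ ranges over a set $\Psi$. The rate obtained there requires an entropy bound for $\Psi$ in a norm that controls $\|B_\psi\|$.

Whenever Assumption 1.1 holds, Theorem 3.1 gives $m^{-1/2}$ with no entropy bound. Furthermore, each column is an isometric image of $\psi$ in $L^2(\mathbb R^d)$. Assumption 3.2(ii) thus only requires $\log\mathcal N(\Psi,r)\le Cr^{-1/s}$ in the $L^2$ norm.

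### 4.3. A class on which both rates are optimal

Let Assumption 1.1(i) hold, and suppose that $\sigma_j\ge c_0j^{-a}$ for some $c_0>0$ and all $j$. Fix $s>0$ and put $\alpha=a+s$. Let $v_j$ be orthogonal right singular vectors of $T$, scaled so that $\|Tv_j\|=1$. Since $\sigma_j\to0$, there is $p$ with $\sigma_p>\sigma_{p+1}$. Define
$$f_1=\frac{v_{p+1}+v_p}{\sqrt2},\qquad f_2=\frac{v_{p+1}-v_p}{\sqrt2},\qquad f_k=v_{p+2k-3}\ \ (k\ge3),\qquad h_i=v_{p+2i}\ \ (i\ge1).$$
The images of these vectors under $T$ are orthonormal, and $\|h_i\|\le Ci^a$. In $X$ the vectors are pairwise orthogonal, with one exception:
$$\nu:=\langle f_1,f_2\rangle=\tfrac12\big(\sigma_{p+1}^{-2}-\sigma_p^{-2}\big)>0 .$$

Consider the ellipsoid
$$\Theta=\Big\{\sum_it_i\frac{h_i}{\|h_i\|}:\ \sum_ii^{2s}t_i^2\le1\Big\}.$$
For $\theta\in\Theta$, define $B_\theta\in\mathcal L(\ell^2,X)$ by
$$B_\theta e_1=f_1,\qquad B_\theta e_2=\frac{f_2}{\sqrt2}+\theta,\qquad B_\theta e_k=\frac{f_k}{Q\|K\|\,\|f_k\|}\quad(k\ge3).$$
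Let $B^\dagger$ be obtained from $B_0$ by replacing its third column with $2f_3$, and set
$$\mathcal B=\{B_\theta:\theta\in\Theta\}\cup\{B^\dagger\}. \tag{4.1}$$

**Theorem 4.2.** *Let $Q_0$ exceed a threshold depending only on $A$ and $\Sigma$. The class (4.1) satisfies Assumption 1.1(ii) and (1.4), and there is $c>0$ such that the following hold for all $m\ge1$.*

*(a) For every measurable rule that maps the sample to some $\widetilde B\in\mathcal B$, and every $0<\tau\le m$,*
$$\sup_{\rho\in\mathcal P}\ \mathbb P\Big[L(\widetilde B)-L(B^\star)\ge c\sqrt{\tau/m}\Big]\ge\tfrac14e^{-\tau}.$$

*(b) For every rule that maps the sample to a function $\widetilde R\colon Y\to X$, jointly measurably in the sample and $y$,*
$$\sup_{\rho\in\mathcal P}\ \mathbb E\big[L(\widetilde R)-L(B^\star)\big]\ge c\,m^{-\frac{2\alpha}{2\alpha+1}}.$$

The proof is in Appendix B. When $\sigma_j\asymp j^{-a}$, these bounds match Theorems 3.1 and 3.3(a) up to constant factors. In particular, a rule must in general leave the family $\{R_B:B\in\mathcal B\}$ to converge faster than $m^{-1/2}$, and combining two of its members is already optimal.

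Every $a>1/2$ occurs. On $X=Y=\ell^2$, take $\Sigma=\operatorname{diag}(j^{-a-1/2})$, $K=\operatorname{diag}(j^{(1-2a)/4})$ and $A=\Sigma K$, so that $\sigma_j=j^{-a}$. Letting $a\downarrow1/2$ shows that $(2s+1)/(2s+2)$ is the largest exponent valid under Assumption 1.1 and (1.4) alone.

## Appendix A. Auxiliary inequalities

Besides symmetrization and McDiarmid's inequality, we use the following results.

**(A1) Vector contraction** [12]. Let $\mathcal S$ be countable. Suppose that $\ell_j\colon\mathcal S\to\mathbb R$ and $\phi_j\colon\mathcal S\to\mathbb R^n$ satisfy $|\ell_j(B)-\ell_j(B')|\le\Lambda|\phi_j(B)-\phi_j(B')|$ for all $B,B'\in\mathcal S$. Then
$$\mathbb E\sup_{B\in\mathcal S}\sum_j\xi_j\ell_j(B)\le\sqrt2\,\Lambda\,\mathbb E\sup_{B\in\mathcal S}\sum_{j,k}\xi_{jk}\phi_j(B)_k .$$

**(A2) Random signs in Hilbert spaces** [16]. For fixed vectors $w_j$ in a Hilbert space with $\sum_j\|w_j\|^2\le v^2$,
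$$\mathbb P\Big[\Big\|\sum_j\xi_jw_j\Big\|\ge t\Big]\le2e^{-t^2/(2v^2)}.$$
By a union bound, the largest norm among $n$ such sums has expectation at most $Cv\sqrt{\log(2n)}$, with $C$ universal.

**(A3) Talagrand's inequality in Bousquet's form** [6]. Let $Z=\sup_fP_mf$, where $f$ ranges over a countable class with $Pf=0$, $|f|\le\Lambda$ and $Pf^2\le v^2$. With probability at least $1-e^{-\tau}$,
$$Z\le2\,\mathbb EZ+v\sqrt{\frac{2\tau}m}+\frac{4\Lambda\tau}{3m}.$$

**(A4) Carl's inequality** [8]. Let $S$ be a compact operator between Hilbert spaces. Let $\operatorname{ent}_k(S)$ be the infimum of the radii $r$ such that $2^{k-1}$ balls of radius $r$ cover the image of the unit ball. For every $p>0$ there is $c_p$, depending only on $p$, such that
$$k^p\operatorname{ent}_k(S)\le c_p\max_{l\le k}l^p\sigma_l(S).$$

**(A5) Divergences** [20, Section 2.4]. For probability measures $\mathbb P,\mathbb P'$, one has $\mathrm{KL}\le\chi^2$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. For every event $E$, one has $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}}$.

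## Appendix B. Proofs of Section 4.3

*Proof of Theorem 4.2.* We proceed in five steps.

*Step 1: the class.* The set $\Theta$ is the image of the unit ball of $\ell^2$ under an operator with singular values $i^{-s}$. Also $\|B_\theta-B_{\theta'}\|=\|\theta-\theta'\|$. Hence $\mathcal B$ is compact, and (1.4) follows from (A4).

For each $B\in\mathcal B$ the vectors $TBe_k$ are nonzero and orthogonal. Thus $AB=\Sigma^{1/2}TB$ is injective, and (1.2) decouples:
$$[\hat u_B(y)]_k=\frac{\operatorname{soft}_1(\langle y,KBe_k\rangle)}{\|TBe_k\|^2},\qquad\operatorname{soft}_\lambda(t)=\operatorname{sign}(t)(|t|-\lambda)_+ . \tag{B.1}$$
When $\|y\|\le Q$, every column of norm $1/(Q\|K\|)$ has coefficient zero.

*Step 2: a family of noise laws.* Let $\varepsilon^0=\sum_j\sqrt{\lambda_j}\,\xi_j\varphi_j$, where $(\lambda_j,\varphi_j)$ is an orthonormal eigensystem of $\Sigma$. This variable is centered, has covariance $\Sigma$, and has norm $\sqrt{\operatorname{tr}\Sigma}$. Put
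$$\varepsilon'=\varepsilon^0-\sum_{l=1}^2\langle\varepsilon^0,Kf_l\rangle Af_l .$$
By (2.1), $\langle\varepsilon',Kf_l\rangle=0$ for $l=1,2$, and $\varepsilon'$ has covariance $\Sigma-\sum_{l=1}^2Af_l\otimes Af_l$.

For $\theta$ in the closed span of the $h_i$, let $g_\theta=\langle\varepsilon',K\theta\rangle=\langle\varepsilon^0,K\theta\rangle$. Then
$$\mathbb Eg_\theta=0,\qquad\mathbb E[g_\theta g_{\theta'}]=\langle T\theta,T\theta'\rangle,\qquad|g_\theta|\le\sqrt{\operatorname{tr}\Sigma}\,\|K\|\,\|\theta\| .$$
Call $\theta\in\Theta$ *small* if the last bound is at most $1/2$.

Let $\zeta$ be independent of $\varepsilon'$ and take the values $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. Then $\gamma=\zeta^2-1$ is a uniform sign. For small $\theta$, let $\eta\in\{-1,1\}$ have conditional mean
$$\mathbb E[\eta\mid\zeta,\varepsilon']=-\gamma g_\theta ,$$
and define the noise
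$$\varepsilon_\theta=\eta Af_1+\zeta Af_2+\varepsilon' .$$
We have
$$\mathbb E\eta=0,\qquad\mathbb E[\eta\zeta]=-\mathbb E[\gamma\zeta]\,\mathbb Eg_\theta=0,\qquad\mathbb E[\eta\varepsilon']=-\mathbb E\gamma\;\mathbb E[g_\theta\varepsilon']=0 .$$
Since also $\mathbb E\eta^2=\mathbb E\zeta^2=1$, the noise $\varepsilon_\theta$ is centered and has covariance exactly $\Sigma$.

Its norm is bounded in terms of $A$ and $\Sigma$. We require $Q_0$ to exceed this bound, as well as $\|f_1\|$ and $3\|f_3\|$. All the laws below then belong to $\mathcal P$.

*Step 3: proof of (a).* Use the noise with $\theta=0$. Independently of it, let $x=3f_3$ with probability $q$, and $x=0$ otherwise.

For every $\theta'\in\Theta$, the vector $R_{B_{\theta'}}(y)$ is orthogonal to $f_3$, so $L(B_{\theta'})\ge\mathbb E\|x\|^2$. Since $\langle y,Kf_1\rangle=\eta$ and $\langle y,Kf_2\rangle=\zeta$, formula (B.1) gives
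$$R_{B_0}(y)=0,\qquad R_{B^\dagger}(y)=\operatorname{soft}_{1/2}(\langle y,Kf_3\rangle)\,f_3 .$$
In particular, $B_0$ is optimal among the $B_{\theta'}$. With $W=\langle\varepsilon',Kf_3\rangle$,
$$\frac{L(B^\dagger)-L(B_0)}{\|f_3\|^2}=(1-q)\,\mathbb E\operatorname{soft}_{1/2}(W)^2+q\Big(\mathbb E\big(\operatorname{soft}_{1/2}(3+W)-3\big)^2-9\Big).$$
Now $\mathbb EW^2=1$ and $|\operatorname{soft}_{1/2}(t)-t|\le1/2$. So the first expectation is at least $1/4$, and the second is at most $9/4$. It follows that
$$L(B^\dagger)-L(B_0)=c_1(q_0-q)$$
for some $c_1>0$ and $q_0\in(0,1)$.

Take $q_\pm=q_0\pm c_2\sqrt{\tau/m}$, and let $\mathbb P_\pm$ be the corresponding laws of the sample. If $c_2>0$ is small enough, then $q_\pm\in(0,1)$ and
$$\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le m\,\frac{(q_+-q_-)^2}{q_-(1-q_-)}\le\tau .$$
Under $q_+$, every operator in $\mathcal B$ other than $B^\dagger$ has excess risk at least $c_1c_2\sqrt{\tau/m}$. Under $q_-$, the same is true of $B^\dagger$. By (A5),
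$$\mathbb P_+[\widetilde B\ne B^\dagger]+\mathbb P_-[\widetilde B=B^\dagger]\ge\tfrac12e^{-\tau},$$
which proves (a).

*Step 4: the optimal operator improves on $B_0$.* For small $\theta$, let $\rho_\theta$ be the law with noise $\varepsilon_\theta$ and $x=\xi f_1$, where $\xi$ is an independent uniform sign. Then
$$y=tAf_1+y',\qquad t=\xi+\eta\in\{0,\pm2\},\qquad y'=\zeta Af_2+\varepsilon' .$$
The datum $y$ determines $t=\langle y,Kf_1\rangle$, $\zeta=\langle y,Kf_2\rangle$ and hence $\varepsilon'$.

The event $\{t=0\}$ has probability $1/2$ and is independent of $(\eta,\zeta,\varepsilon')$. On this event $\xi=-\eta$, and on its complement $\xi=t/2$. Together with (B.1), this gives
$$R_{B_0}(y)=\tfrac t2f_1,\qquad R_{\rho_\theta}(y)=R_{B_0}(y)+\mathbf 1_{\{t=0\}}\,\gamma g_\theta f_1 . \tag{B.2}$$

Let $\beta\in(0,1]$, and let $w=f_2/\sqrt2+\beta\theta$ be the second column of $B_{\beta\theta}$. Then $\langle y,Kw\rangle=\zeta/\sqrt2+\beta g_\theta$, and $|\beta g_\theta|\le1/2$. By (B.1),
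$$R_{B_{\beta\theta}}(y)=R_{B_0}(y)+\beta'g_\theta\mathbf 1_{\{\zeta g_\theta>0\}}\,w,\qquad\beta'=\frac{\beta}{\|Tw\|^2}\in[\beta,2\beta].$$
On $\{\zeta g_\theta>0\}$ we have $\gamma=1$. Moreover, $\mathbb E[g_\theta^2\mathbf 1_{\{\zeta g_\theta>0\}}]=\frac14\|T\theta\|^2$ and $\langle w,f_1\rangle=\nu/\sqrt2$. Expanding the squared distances to $R_{\rho_\theta}$ with (B.2), we get
$$L(B_{\beta\theta})-L(B_0)=\frac{\beta'}4\Big(\beta'\|w\|^2-\frac\nu{\sqrt2}\Big)\|T\theta\|^2 .$$
Since $\|w\|\le\|f_2\|+1$, a small fixed $\beta$ yields $c_3>0$, independent of $\theta$, such that
$$L(B_0)-L(B^\star)\ge c_3\|T\theta\|^2\qquad\text{under }\rho_\theta. \tag{B.3}$$

*Step 5: proof of (b).* Let $n=\lfloor m^{1/(2\alpha+1)}\rfloor$ and $r=c_4/\sqrt m$. For $\omega\in\{-1,1\}^n$, put $\theta_\omega=r\sum_{i\le n}\omega_ih_i$. We have
$$\sum_{i\le n}i^{2s}r^2\|h_i\|^2\le Cr^2n^{2\alpha+1}\le Cc_4^2 .$$
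So for small enough $c_4>0$, every $\theta_\omega$ lies in $\Theta$ and is small. Also $\|T\theta_\omega\|^2=nr^2$.

Conditionally on $t=0$, the datum $y$ has the law of $y'$, which does not depend on $\omega$. In the $X$-valued $L^2$ space of this law, the functions $\gamma g_{h_i}f_1$ are orthogonal and have norm $\|f_1\|$. Let $r\widetilde\omega_i$ be the coefficients of $\widetilde R$ along them. If $\widetilde R$ is not square integrable, its risk is infinite and we set $\widetilde\omega=0$. By (B.2) and Bessel's inequality, under $\rho=\rho_{\theta_\omega}$,
$$L(\widetilde R)-L(B_0)=\|\widetilde R-R_\rho\|_\rho^2-\|R_{B_0}-R_\rho\|_\rho^2\ge\frac{r^2\|f_1\|^2}2\sum_{i\le n}\big((\widetilde\omega_i-\omega_i)^2-1\big). \tag{B.4}$$

Suppose that $\omega$ and $\omega'$ differ only in coordinate $i$. The pair $(x,y)$ is a fixed function of $(\xi,\zeta,\varepsilon',\eta)$, and only the conditional law of $\eta$ depends on $\omega$. Two random signs with means $\mu_1,\mu_2\in[-\frac12,\frac12]$ have $\chi^2$ divergence at most $\frac43(\mu_1-\mu_2)^2$. By (A5), the two laws of the sample therefore satisfy
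$$\mathrm{KL}\le\tfrac43\,m\,\mathbb E(2rg_{h_i})^2=\tfrac{16}3c_4^2,\qquad\mathrm{TV}\le2c_4 .$$
Since $(u-1)^2+(u+1)^2\ge2$ for all real $u$, integrating against the minimum of the two laws gives
$$\tfrac12\Big(\mathbb E_\omega(\widetilde\omega_i-\omega_i)^2+\mathbb E_{\omega'}(\widetilde\omega_i-\omega_i')^2\Big)\ge1-\mathrm{TV}\ge1-2c_4 .$$

We now average (B.4) over $\omega$ and add (B.3):
$$2^{-n}\sum_\omega\mathbb E_\omega\big[L(\widetilde R)-L(B^\star)\big]\ge nr^2\big(c_3-c_4\|f_1\|^2\big).$$
Decrease $c_4$ so that $c_4\|f_1\|^2\le c_3/2$. Since $nr^2\ge\frac12c_4^2\,m^{-2\alpha/(2\alpha+1)}$, this proves (b). ∎
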